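\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{Approximate Equilibria of Generalized Games over Weakly Compact Sets and Countable Products in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask when norm compactness can be removed from the variational approach to games with non-ordered preferences. Call a closed bounded convex subset $C$ of a Banach space $X$ a Stampacchia set if the variational inequality on $C$ has approximate solutions for every Lipschitz operator $C\to X^*$. We prove that a weakly compact convex set is a Stampacchia set if and only if it is norm compact. We also prove that a $c_0$-product of uniformly bounded compact convex sets containing the origin is a Stampacchia set if and only if its factors cannot cover the standard simplices of $\ell_1^n$, for all $n$, under uniformly bounded linear maps. In particular, all such products of subsets of a Banach space $E$ are Stampacchia sets exactly when $E^*$ has finite cotype. For these two kinds of strategy sets, we determine when approximate equilibria exist in all generalized games whose preferences have Lipschitz normal fields and whose constraints are finitely many smooth convex inequalities with a uniform Slater condition.
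\end{abstract}

\section{Introduction}\label{intro}
Generalized Nash equilibrium problems go back to Arrow-Debreu \cite{debreu}. Shafer-Sonnenschein \cite{shafer} replaced the objective functions by preference maps which are not required to come from complete or transitive relations, and Yannelis-Prabhakar \cite{yannelis} carried this model to infinite dimensions. Let $\Lambda$ be a finite set of players. Player $\nu$ chooses $x_\nu$ in a subset $C_\nu$ of a Banach space $X_\nu$, and $x=(x_\nu,x_{-\nu})$ denotes a point of $C=\prod_{\nu\in\Lambda}C_\nu$. A generalized game $\Gamma=(X_\nu,K_\nu,P_\nu)_{\nu\in\Lambda}$ is given by constraint maps $K_\nu:C\rightrightarrows C_\nu$ and preference maps $P_\nu:C\rightrightarrows X_\nu$. Its equilibria are the points $\bar x\in C$ such that
\begin{equation}\label{equilibrium}
\bar x_\nu\in K_\nu(\bar x)\quad\text{and}\quad P_\nu(\bar x)\cap K_\nu(\bar x)=\emptyset\qquad(\nu\in\Lambda).
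\end{equation}

In Euclidean spaces, Bueno et al.\ \cite{bueno} and Sultana-Valecha \cite{sv1} obtained equilibria from quasi-variational inequalities whose operators consist of normals to the preferred sets. Sultana-Valecha \cite{sv2} extended the method to mid-point continuous preferences over Banach spaces, building on Castellani-Giuli \cite{giuli}. Their existence theorem requires all feasible strategies to lie in a norm compact set. The dynamic and stochastic models which motivate the theory (see \cite{ausseltime,sv2}) seldom satisfy this condition. Their natural strategy sets are weakly compact sets of functions, or products of compact sets over countably many dates or states.

The classical substitutes for compactness are conditions on the operator, such as monotonicity \cite{hartman}, pseudomonotonicity \cite{brezis} or compatibility with an order \cite{ok}. Non-ordered preferences provide none of these, since an arbitrary operator $F$ is normal to the preference $P(x)=\{y\,|\,\langle F(x),y-x\rangle<0\}$. The question is therefore one about the strategy set: on which sets does every Lipschitz variational inequality have approximate solutions? We call these Stampacchia sets.

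For fixed points, the corresponding question was settled by Lin-Sternfeld \cite{lin}. Every non-compact closed convex set has a Lipschitz self-map $T$ with $\inf_x\|x-Tx\|>0$. In a Hilbert space the operator $I-T$ then shows that Stampacchia sets are compact. In a general Banach space this argument is not available, because $I-T$ does not take values in the dual.

The purpose of this paper is to answer the question, in arbitrary Banach spaces, for the two kinds of strategy sets mentioned above. A weakly compact convex set is a Stampacchia set only if it is norm compact. Otherwise it even carries a smooth concave two-player game without approximate equilibria (Theorem \ref{weak}). For $c_0$-products of uniformly bounded compact convex sets containing the origin, compactness is not needed. The only obstruction is that the factors cover arbitrarily large simplices of $\ell_1$ under uniformly bounded linear maps, as mixed strategies over growing sets of actions do (Theorem \ref{product}). This obstruction is absent from a space exactly when its dual has finite cotype (Corollary \ref{cotype}). Through a variational reformulation, both results become necessary and sufficient conditions for approximate equilibria in generalized games with Lipschitz normal fields and regular constraints (Theorem \ref{games}). We do not characterize Stampacchia sets among all closed bounded convex sets. The positive result fails for exact solutions and for merely continuous operators (Example \ref{sharp}).

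\section{Notations and Definitions}
All spaces are real. We write $B_X$ for the closed unit ball of a Banach space $X$, $e_n$ for the unit vectors of $\ell_1$, $a_+=\max\{a,0\}$, and $\varepsilon_1,\varepsilon_2,\dots$ for independent uniform random signs. Finite products carry the maximum norm. We often use the fact that an ultrafilter limit of uniformly bounded, uniformly Lipschitz functions is uniform on compact sets. Such a limit therefore commutes with minima and expectations over compact sets.

Let $C\subseteq X$ be non-empty, closed, bounded and convex. For $F:C\to X^*$ put
\[
\gap_F(x)=\sup_{y\in C}\langle F(x),x-y\rangle\ge 0 .
\]
The solutions of the variational inequality $VI(F,C)$ are the zeros of $\gap_F$. They exist if $C$ is norm compact and $F$ is norm continuous \cite{browder}.

\begin{definition}
The set $C$ is a \emph{Stampacchia set} if $\inf_{C}\gap_F=0$ for every Lipschitz map $F:C\to X^*$.
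\end{definition}

Suppose $E_t$, $t\in\N$, are Banach spaces and $D_t\subseteq B_{E_t}$ are norm compact convex sets containing $0$. Their \emph{$c_0$-product} is
\begin{equation}\label{prod}
C=\{x\in X\,|\,x_t\in D_t\text{ for all }t\},\qquad X=\Big(\bigoplus_tE_t\Big)_{c_0}.
\end{equation}
Here $X^*=(\bigoplus_tE_t^*)_{\ell_1}$. Any other common bound on the factors reduces to this case by scaling. The set $C$ is compact only when $\operatorname{diam}D_t\to0$.

\begin{definition}
We say that $D_t$ \emph{covers the $n$-th simplex with constant $c$} if there is a linear map $A:E_t\to\ell_1^n$ with $\|A\|\le c$ and $e_1,\dots,e_n\in A(D_t)$. The product (\ref{prod}) is \emph{simplex-free} if for every $c$ there is an $n$ such that no $D_t$ covers the $n$-th simplex with constant $c$.
\end{definition}

A factor which covers the $n$-th simplex also covers the smaller ones. Being compact, it covers only finitely many simplices with a given constant.

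We now turn to games, in which each $C_\nu$ is non-empty, closed, bounded and convex. As in \cite{sv2}, let
\[
N_{P_\nu}(x)=\{x^*\in X_\nu^*\,|\,\langle x^*,y-x_\nu\rangle\le0\text{ for all }y\in P_\nu(x)\}.
\]
For $\epsilon>0$ let $P^\epsilon_\nu(x)=\{y\,|\,y+\epsilon B_{X_\nu}\subseteq P_\nu(x)\}$. An \emph{$\epsilon$-equilibrium} is a point satisfying (\ref{equilibrium}) with $P_\nu^\epsilon$ in place of $P_\nu$. Thus it is exactly feasible, and no feasible improvement survives all errors of size $\epsilon$.

\begin{definition}
\begin{itemize}
\item[(a)] A \emph{Lipschitz normal field} for $P_\nu$ is a Lipschitz selection $F_\nu:C\to X_\nu^*$ of $N_{P_\nu}$ such that, for each $\epsilon>0$, $\|F_\nu\|$ is bounded away from zero on $\{x\,|\,P_\nu^\epsilon(x)\cap C_\nu\ne\emptyset\}$.
\item[(b)] A Lipschitz function $g:C\to\R$ is \emph{smoothly convex in $x_\nu$} if there is a Lipschitz map $G:C\to X_\nu^*$ with $g(y,x_{-\nu})-g(x)\ge\langle G(x),y-x_\nu\rangle$ for all $x\in C$ and $y\in C_\nu$.
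\item[(c)] The map $K_\nu$ is \emph{regular} if
\[
K_\nu(x)=\{y\in C_\nu\,|\,g_{\nu i}(y,x_{-\nu})\le0\text{ for }i\in I_\nu\},
\]
where $I_\nu$ is finite (possibly empty), each $g_{\nu i}$ is smoothly convex in $x_\nu$, and there is $\kappa>0$ such that for every $x$ some $y\in C_\nu$ satisfies $g_{\nu i}(y,x_{-\nu})\le-\kappa$ for all $i\in I_\nu$.
\end{itemize}
\end{definition}

\section{Lipschitz Operators without Approximate Solutions}
Our counterexamples rest on one map of the cube $Q=[0,1]^{\N}$ with the supremum metric. It moves points along an infinite path, as in Lin-Sternfeld \cite{lin}, and the layers around the path follow the idea of Hirsch-Papadimitriou-Vavasis \cite{hpv}. We need an additional feature: a second Lipschitz map tells how many coordinates must be inspected in order to see the displacement. Throughout, $r=1/200$.

\begin{proposition}\label{tube}
There are Lipschitz maps $T,\chi:Q\to\ell_1$, whose values are probability vectors with at most three non-zero entries, such that
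\begin{equation}\label{witness}
\chi(\rho)_n>0\quad\Longrightarrow\quad\max_{j\le n}|T(\rho)_j-\rho_j|\ge r .
\end{equation}
\end{proposition}
\begin{proof}
For $s\ge1$ define
\[
\gamma(s)_j=(1-|s-j|)_+,\qquad
\Delta(\rho,s)=\max_j\ \min\{1,(s+2-j)_+\}\,|\rho_j-\gamma(s)_j| ,
\]
and let $d(\rho)=\inf_s\Delta(\rho,s)$. The function $\Delta$ is $1$-Lipschitz in $\rho$ and $2$-Lipschitz in $s$. Let $s<s'$ and $n=\lfloor s\rfloor$. The coordinates $n,n+1$ have weight one at both times, and $2\gamma(\cdot)_n+\gamma(\cdot)_{n+1}=(n+2-\cdot)_+$ on $[n,\infty)$. Hence
\begin{equation}\label{sep}
\min\{1,|s-s'|\}\le3\Delta(\rho,s)+3\Delta(\rho,s').
\end{equation}
On the open set $\{d<1/24\}$ put
\[
\tau(\rho)=\inf\{s+9\Delta(\rho,s)\,|\,\Delta(\rho,s)<1/6\}.
\]
If $s,s'$ are admissible in this infimum, (\ref{sep}) gives
\[
s'+9\Delta(\rho,s')\ge s-3\Delta(\rho,s)+6\Delta(\rho,s').
\]
This has two consequences. First, $|\tau(\rho)-s|\le9\Delta(\rho,s)$, and so $\Delta(\rho,\tau(\rho))\le19d(\rho)$. Second, the infimum is unchanged if we require $\Delta(\rho,s)<1/12$. Such $s$ remain admissible within distance $1/12$ of $\rho$, so $\tau$ is locally $9$-Lipschitz.

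Let $\lambda_i=\min\{1,(i+1-d/r)_+\}$, which equals $1$ for $d\le ir$ and $0$ for $d\ge(i+1)r$. Define $\hat s=\max\{1,\tau-2+4\lambda_1\}$ and
\[
T=\lambda_2\gamma(\hat s)+(1-\lambda_2)e_1,\qquad \chi=\lambda_3\gamma(\tau+5)+(1-\lambda_3)e_2 .
\]
Since $4r<1/24$, these maps are defined on all of $Q$ and are locally Lipschitz with a uniform constant. As $Q$ is convex, they are Lipschitz.

It remains to check (\ref{witness}). If $d\ge3r$, then $T=\gamma(1)$, and $\Delta(\rho,1)\ge r$ provides a suitable $j\le2$. This suffices because $\chi_1=0$. Let $d<3r$, so that $\chi_n>0$ implies $n>\tau+4$. Suppose first that $r\le d\le2r$, or that $d>2r$ and $\hat s=1$. Then $T=\gamma(\hat s)$, and $\Delta(\rho,\hat s)\ge r$ provides a suitable $j<\hat s+2\le\tau+4$. In the remaining cases, either $d<r$ and $T=\gamma(\tau+2)$, or $d>2r$ and $\hat s=\tau-2>1$. An integer $j$ nearest to $\tau$ then has $T_j=0$ and $\rho_j\ge\frac12-57r\ge r$.
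\end{proof}

To transfer this map to a convex set we need a suitable family of slices. The telescoping argument below is in the spirit of the work of Odell-Sch\-lump\-recht \cite{odell} on isometric spreading models. We denote by $C^{**}$ the weak$^*$ closure of $C$ in $X^{**}$.

\begin{proposition}\label{slices}
Let $C\subseteq X$ be closed, bounded and convex. Suppose a bounded sequence $(\xi_n)$ in $X^*$ tends to $0$ pointwise on $C^{**}$ but not uniformly on $C$. Then there are a bounded sequence $(\zeta_n)$ in $X^*$ and $c\in\R$ such that the functions $z_n=\zeta_n-c$ satisfy:
\begin{itemize}
\item[(a)] for each $x\in C$, at most three of the numbers $z_n(x)$ are non-negative;
\item[(b)] for each three-element set $A\subset\N$ there is $y_A\in C$ with $z_n(y_A)\ge1$ for all $n\in A$.
\end{itemize}
\end{proposition}
\begin{proof}
After passing to a subsequence and changing signs, we have $\xi_n(x_n)\ge\delta>0$ with $x_n\in C$. Let $\sigma(\psi)=\sup_C\psi$. All limits are taken along one free ultrafilter. For $\psi\in X^*$ and $t\ge0$ put
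\[
v_m(\psi,t)=\min_b\ \lim_{n_1}\cdots\lim_{n_m}\sigma\Big(\psi+t\sum_{i=1}^mb_i\xi_{n_i}\Big),
\]
where $b$ runs over the probability vectors in $\R^m$. These functions are Lipschitz, $v_4\le v_3$, and $v_3(\psi,0)=\sigma(\psi)$. For $j\ne i$ the iterated limit of $\xi_{n_j}(x_{n_i})$ is zero in either order, because $\xi_n\to0$ on $C^{**}$. Testing at $x_{n_i}$, where $b_i\ge1/3$, gives $v_3(0,1)\ge\delta/3$.

We claim that $v_4(\psi,t)<v_3(\psi,t)$ for some $\psi$ and $t$. Otherwise, for all $\psi$ and all $a,t\ge0$,
\[
\lim_nv_3(\psi+a\xi_n,t)\ge v_4(\psi,a+t)=v_3(\psi,a+t).
\]
By compactness we can then choose $k_1<k_2<\cdots$ with
\[
v_3(\psi+a\xi_{k_l},t)\ge v_3(\psi,a+t)-2^{-l}\delta/6
\]
for all $a,t\in[0,1]$ and $\psi\in co\{0,\xi_{k_1},\dots,\xi_{k_{l-1}}\}$. For a finite convex combination $\psi$ of the $\xi_{k_l}$, these inequalities telescope to
\[
\sigma(\psi)=v_3(\psi,0)\ge v_3(0,1)-\delta/6\ge\delta/6 .
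\]
However, $(\xi_{k_l})$ is bounded and pointwise null on the compact space $C^{**}$, so it is weakly null in the space of continuous functions on $C^{**}$. By Mazur's theorem some of its convex combinations tend uniformly to zero. This contradiction proves the claim.

Take such $\psi,t$ and numbers $v_4(\psi,t)<c<c'<v_3(\psi,t)$. Put $\zeta_n=\psi+t\xi_n$, and let $b$ attain the minimum defining $v_4(\psi,t)$. Choose indices one at a time so that all partial iterated limits keep these strict inequalities. We obtain a subsequence along which
\[
\sigma\Big(\sum_{i=1}^4b_i\zeta_{n_i}\Big)<c\quad\text{and}\quad
\min\{\sigma(\varphi)\,|\,\varphi\in co\{\zeta_{n_1},\zeta_{n_2},\zeta_{n_3}\}\}>c'
\]
for all $n_1<n_2<n_3<n_4$. Rescale so that $c'-c=1$. The first inequality gives (a), and the second gives (b) by the minimax theorem.
\end{proof}

\begin{proposition}\label{negative1}
Under the assumptions of Proposition \ref{slices}, $C$ is not a Stampacchia set. Moreover, there are cost functions $\theta_1,\theta_2$ on $C\times C$, with $\theta_\nu$ smoothly convex in $x_\nu$, and $\epsilon>0$ such that at every point one of the two players can lower his cost by more than $\epsilon$.
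\end{proposition}
\begin{proof}
Let $Q_3$ be the set of points of $Q$ with at most three non-zero entries. The formula $\rho(x)_n=\min\{1,z_n(x)_+\}$ defines a Lipschitz map $\rho:C\to Q_3$. For $x\in C$ and $q\in Q_3$ put
\[
H(x,q)=\sum_n\big[(1-q_n)(z_n(x)-q_n)_+^2+q_n(q_n-z_n(x))_+^2\big].
\]
Each term is convex in $x$, and at most six terms are non-zero. Hence $H$ and its termwise gradient
\[
H'(x,q)=2\sum_n\big[(1-q_n)(z_n(x)-q_n)_+-q_n(q_n-z_n(x))_+\big]\zeta_n
\]
are Lipschitz on $C\times Q_3$, and $H(y,q)-H(x,q)\ge\langle H'(x,q),y-x\rangle$. Inspection of each term gives
\begin{equation}\label{H}
H(x,\rho(x))=0,\qquad H(x,q)\ge\|\rho(x)-q\|_\infty^3 .
\end{equation}

We claim that $\inf_CH(\cdot,q)=0$ for every $q\in Q_3$. Let $A$ be a three-element set containing the support of $q$. Fix $L\in\N$ and a bound $M$ for all $|z_n|$ on $C$. For $B\subseteq A$, let $y^B$ be the average of $L$ points $y_{B\cup A_l}$, where the sets $A_l$ have size $3-|B|$, are pairwise disjoint and miss $A$. By Proposition \ref{slices}, $z_n(y^B)$ is at least $1$ on $B$, negative on $A\setminus B$, and at most $M/L$ off $A$. For any $a\in\R^A$, the set $B=\{n\,|\,a_n>0\}$ satisfies $\sum_{n\in A}a_n(z_n(y^B)-q_n)\ge0$. By separation, some convex combination $y$ of the $y^B$ has $z_n(y)=q_n$ on $A$. Then $H(y,q)\le3(M/L)^2$, which proves the claim.

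For the Lipschitz operator $F(x)=H'(x,T(\rho(x)))$ we now have
\[
\gap_F(x)\ge H(x,T(\rho(x)))\ge r^3 .
\]
For the game, let $\theta_1(x_1,x_2)=H(x_1,T(\rho(x_2)))$ and $\theta_2(x_1,x_2)=H(x_2,\rho(x_1))$. If neither player can gain more than $\epsilon$, both costs are at most $\epsilon$. By (\ref{H}), $\|T(\rho(x_2))-\rho(x_2)\|_\infty\le2\epsilon^{1/3}$. This is impossible for $\epsilon<(r/2)^3$.
\end{proof}

On a product, arbitrarily many coordinates may be displaced at once, and the operator must decide which of them to correct. A large simplex can make that decision for it.

\begin{proposition}\label{negative2}
If the product (\ref{prod}) is not simplex-free, then it is not a Stampacchia set.
\end{proposition}
\begin{proof}
For some $c$, each simplex is covered with constant $c$ by infinitely many factors. Hence there are distinct indices $s_1,t_1,s_2,t_2,\dots$ with the following data. First, there is $\ell_j\in E_{s_j}^*$ with $\|\ell_j\|\le c$ such that $\ell_j(D_{s_j})$ is an interval $[\alpha_j,\alpha_j+1]$. Second, there is $A_n:E_{t_n}\to\ell_1^{2n}$ with $\|A_n\|\le c$ such that $A_n(D_{t_n})$ contains all unit vectors of the basis. We index the coordinates of $\ell_1^{2n}$ by the pairs $(j,\varsigma)$ with $j\le n$ and $\varsigma=\pm1$.

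For $x\in C$ define
\[
\rho_j=\ell_j(x_{s_j})-\alpha_j,\qquad v_{j\varsigma}=\big(\varsigma(T(\rho)_j-\rho_j)\big)_+,\qquad a^n=A_nx_{t_n},
\]
and let $v^n=(v_{j\varsigma})_{j\le n,\varsigma}$. Let $F^n(x)\in X^*$ have the components
\[
F^n_{t_n}(x)=-A_n^*v^n,\qquad F^n_{s_j}(x)=-\sum_{\varsigma}\varsigma\,|a^n_{j\varsigma}|\,v_{j\varsigma}\,\ell_j\quad(j\le n),
\]
and no others. Uniformly in $n$, the map $v^n$ is bounded and Lipschitz into $\ell_\infty^{2n}$, and $a^n$ is bounded and Lipschitz into $\ell_1^{2n}$. So the $F^n$ are uniformly bounded and uniformly Lipschitz, and $F=\sum_n\chi(\rho)_nF^n$ is Lipschitz.

The gap is the sum of the gaps in the separate factors. In $D_{s_j}$ move $\rho_j$ to $T(\rho)_j$. In $D_{t_n}$ either stay, or move to a preimage of the best unit vector and use (\ref{witness}). This gives
\[
\gap_F(x)\ge\sum_n\chi(\rho)_n\Big[(r-\langle v^n,a^n\rangle)_++\sum_{j\le n,\,\varsigma}|a^n_{j\varsigma}|\,v_{j\varsigma}^2\Big].
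\]
By the Cauchy-Schwarz inequality, the inner sum is at least $\langle v^n,a^n\rangle^2/c$. Therefore $\gap_F(x)\ge\min\{r/2,r^2/(4c)\}$.
\end{proof}

\section{Lipschitz Operators on Simplex-free Products}\label{sec_noise}
In this section $C$ is a simplex-free product (\ref{prod}). Solving a variational inequality in the first $N$ factors is not enough, because at the solution the operator may point to later factors. We construct a random perturbation which changes each of the first $N$ factors only slightly on average, and under which the operator is nearly constant and has a small tail.

Recently, Cheng-Cheng-Wang \cite{cheng} and Braga et al.\ \cite{braga} showed that maps of non-zero degree from the spheres of $\ell_\infty^n$ to Euclidean spheres have no common modulus of continuity. The latter authors use expanders, and we share with them the idea that concentration can remove a topological obstruction. Here we must also handle arbitrary Banach spaces and prevent the escape to later factors.

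For $\varphi\in X^*$ put $|\varphi|_C=\sum_t\max_{D_t}|\varphi_t|$, so that $|\langle\varphi,x\rangle|\le|\varphi|_C\le\|\varphi\|$ on $C$. For an interval $I\subseteq\N$, let $C_I$ be the set of finitely supported points of $C$ with support in $I$. It is compact if $I$ is finite.

The first result uses the standard method of random selectors, with the comparison inequality \cite[Theorem 4.12]{ledoux}: for bounded $V\subset\R^n$,
\begin{equation}\label{LT}
\E\sup_{v\in V}\Big|\sum_i\varepsilon_i|v_i|\Big|\le2\,\E\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|.
\end{equation}

\begin{proposition}\label{sparse}
For every $\eta>0$ there is $a>0$ with the following property. Let $\varphi_1,\dots,\varphi_m\in X^*$ satisfy $\|\sum\pm\varphi_i\|\le1$ for all signs, and let $v_i$ be independent random variables with $|v_i|\le1$ and $\E|v_i|\le a$. Then $\E|\sum v_i\varphi_i|_C\le3\eta$.
\end{proposition}
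\begin{proof}
We first show that there is $n$ such that, for all $t$ and all $\psi_1,\dots,\psi_n\in E_t^*$,
\begin{equation}\label{subcotype}
\frac1n\sum_{j=1}^n\max_{D_t}|\psi_j|\le\eta\,\E\Big\|\sum_{j=1}^n\varepsilon_j\psi_j\Big\|.
\end{equation}
Suppose this fails for every $n$, and normalize the expectation to be $1$. Then $\|\psi_j\|\le1$, so at least $\eta n/2$ of the maxima exceed $\delta=\eta/2$. Discard the other functionals and change signs. For arbitrarily large $n$ we obtain an index $t$, functionals $\psi_1,\dots,\psi_n$ and points $x_j\in D_t$ with $\psi_j(x_j)\ge\delta$ and $\E\|\sum\varepsilon_j\psi_j\|\le1$. By Khintchine's inequality, $\sum_j|\psi_j(x)|\le\sqrt{2n}$ on $B_{E_t}$.

Put each $j$ in a random set $I$ independently with probability $n^{-1/2}$. Symmetrization, the contraction principle and (\ref{LT}) give
\[
\E\sup_{\|x\|\le1}\sum_{j\in I}|\psi_j(x)|\le\sqrt2+\E\sup_{\|x\|\le1}\Big|\sum_j\varepsilon_j|\psi_j(x)|\Big|\le\sqrt2+2 .
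\]
So, for large $n$, there is $I$ with $|I|\ge\sqrt n/2$ such that $x\mapsto(\psi_j(x))_{j\in I}$ has norm at most $8$ into $\ell_1$.

Fix $l$. For a uniformly random $l$-element subset $I'$ of $I$, the sum of $|\psi_j(x_i)|$ over distinct $i,j\in I'$ has mean at most $8l^2/|I|$. For large $n$ we can choose $I'$ with this sum at most $\delta/2$. The matrix $M=(\psi_j(x_i))_{j,i\in I'}$ then has an inverse of norm at most $2/\delta$ on $\ell_1^l$. The map $x\mapsto M^{-1}(\psi_j(x))_{j\in I'}$ shows that $D_t$ covers the $l$-th simplex with constant $16/\delta$. Since $l$ is arbitrary, this is a contradiction, and (\ref{subcotype}) follows.

Summing over $t$ gives (\ref{subcotype}) for $\psi_j\in X^*$, with $|\psi_j|_C$ on the left. Assign the indices $1,\dots,m$ independently and uniformly to classes $I_1,\dots,I_n$, and apply this inequality to $\psi_j=\sum_{i\in I_j}\varepsilon_i'\varphi_i$ with new random signs $\varepsilon_i'$. We get $\E|\sum_{i\in I_1}\varepsilon'_i\varphi_i|_C\le\eta$. If $\sqrt a\le1/n$, Markov's inequality allows a coupling with $|v_i|\le\sqrt a+1_{I_1}(i)$ for all $i$. By symmetrization and contraction,
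\[
\E\Big|\sum v_i\varphi_i\Big|_C\le a+2\,\E\Big|\sum\varepsilon_i'v_i\varphi_i\Big|_C\le a+2\sqrt a+2\eta ,
\]
which is at most $3\eta$ for small $a$.
\end{proof}

Fix $k\in\N$. An \emph{amplitude} is a random variable $u=U(g)$, where $g$ is standard Gaussian and $U(g)=\min\{1,g_+/k\}$. Thus
\[
\Pr(u=0)=\tfrac12,\qquad p:=\Pr(u=1)>0,\qquad\E u\le1/k .
\]
Let $u=(u_1,\dots,u_m)$ be amplitudes and $w=(w_1,\dots,w_m)$ finitely valued random \emph{labels}, all independent. We call a function $\Phi(w,u)$ \emph{$L$-admissible} if it is $L$-Lipschitz in $u\in[0,1]^m$ for the maximum norm, and does not depend on $w_i$ when $u_i=0$.

The next proof modifies the Gaussian rotation argument of Maurey and Pisier \cite{pisier} so that all velocities are bounded.

\begin{proposition}\label{concentration}
There are numbers $\beta_k\to0$, depending only on $C$, such that $\E|\Phi-\E\Phi|_C\le L\beta_k$ for every $L$-admissible $\Phi$ with values in $X^*$.
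\end{proposition}
\begin{proof}
Let $g,g'$ be independent standard Gaussians and $g(s)=g\cos s+g'\sin s$. We join $U(g)$ to $U(g')$ by a random path $u(s)$, $0\le s\le\pi/2$. If $g^2+g'^2\le9k^2$, take $u(s)=U(g(s))$. Otherwise wait until an independent uniform time in $[0,1/2]$, move to $U(g')$ at unit speed, and stop. In both cases $|\dot u|\le3$.

Fix $s$ and a Borel set $B\subseteq(0,1)$, and let $\mu$ be the law of $U(g)$. Since $g(s)$ and $\dot g(s)$ are independent standard Gaussians, paths of the first kind contribute at most $\mu(B)/k$ to $\E[|\dot u(s)|\,1_B(u(s))]$. Owing to the random waiting time, paths of the second kind contribute at most $2e^{-9k^2/2}|B|\le\mu(B)/k$. A path with $U(g(s))\in B$ and $|\dot g(s)|\le2k$ is of the first kind, so $\Pr(u(s)\in B)\ge\mu(B)/2$. Finally, $\dot u(s)=0$ almost surely when $u(s)\in\{0,1\}$. Hence
\begin{equation}\label{velocity}
\E\big[\,|\dot u(s)|\ \big|\ u(s)\big]\le4/k .
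\end{equation}

Use independent copies of this path in all $m$ coordinates, and fix $w$. By mollification we may assume for the moment that $\Phi(w,\cdot)$ is smooth, so that $\|\sum\pm\partial_i\Phi\|\le L$. Given the positions at time $s$, the velocities are independent. By (\ref{velocity}) and Proposition \ref{sparse}, $\E|\sum_i\dot u_i(s)\,\partial_i\Phi(w,u(s))|_C$ is at most $L$ times a quantity which depends only on $k$ and $C$ and tends to zero. Put $\bar\Phi(w)=\E_u\Phi(w,u)$. Integration in $s$ and Jensen's inequality give
\begin{equation}\label{fixedlabels}
\E_u|\Phi(w,u)-\bar\Phi(w)|_C\le L\beta_k',\qquad\text{where }\beta_k'\to0 .
\end{equation}

It remains to vary the labels. Let $w'$ be an independent copy of $w$. Put $w_i''=w_i'$ if $g_i\le0$, and $w_i''=w_i$ otherwise. Then $w''$ is independent of $g=(g_i)$, and
\[
\Phi(w,U(g))=\Phi(w'',U(g)),\qquad\Phi(w'',U(-g))=\Phi(w',U(-g)).
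\]
Four applications of (\ref{fixedlabels}) give $\E|\bar\Phi(w)-\bar\Phi(w')|_C\le4L\beta_k'$. So $\beta_k=5\beta_k'$ works.
\end{proof}

The product of the intervals $[-1,1]$ is simplex-free, and its seminorm $|\cdot|_C$ is the norm of $\ell_1$. We may therefore enlarge $\beta_k$ so that $\beta_k\ge1/k$ and Proposition \ref{concentration} also holds for $\ell_1$-valued maps.

An \emph{$L$-noise on $I$}, where $I$ is a finite interval, is a random point of $C_I$ given by an $L$-admissible function. It lies \emph{beyond $n$} if $I\subset(n,\infty)$. Different noises are always taken independent. A sum of $L$-noises on disjoint intervals is an $L$-noise.

Let $\mathcal L$ be the space of real Lipschitz functions on $C_\N$. We consider the operators on $\mathcal L$ of the form
\begin{equation}\label{type}
Sf(x)=\lim_\alpha\E f(x+Y_\alpha),
\end{equation}
where the limit is along an ultrafilter and the $Y_\alpha$ are $1$-noises which, for each $n$, almost all lie beyond $n$. Denote the set of these operators by $\mathcal S$. They are positive and increase neither supremum norms nor Lipschitz constants. We let them act coordinatewise on vector-valued functions.

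An operator belongs to $\mathcal S$ exactly when it can be approximated, at any finite set of pairs $(f,x)$, using $1$-noises beyond any given $n$. Hence $\mathcal S$ is compact for pointwise convergence. It is closed under composition, since $RS$ is approximated by a noise for $R$ followed by a much later noise for $S$. These operators are random versions of the types of Krivine-Maurey \cite{krivine}. Compact semigroups were applied to Lipschitz functions on $c_0$ by Gowers \cite{gowers}.

\begin{proposition}\label{screen1}
Let $f:C_\N\to\R^d$ be Lipschitz, $m\ge0$ and $\eta>0$. There are $R\in\mathcal S$ and a $1$-noise $\pi$ on some interval $(m,m']$ such that, in the Euclidean norm,
\[
|\E Rf(\pi+y)-\E Rf(\pi)|\le\eta\quad\text{for all }y\in C_{(m',\infty)} .
\]
\end{proposition}
\begin{proof}
Suppose not. We construct integers $m=m_0<m_1<\cdots$ and finite sets $W_j\subset C_{(m_{j-1},m_j]}$. For a probability vector $\theta_j$ on $W_j$, write $Y_j=u_jw_j$, where $u_j$ is an amplitude and the label $w_j$ has law $\theta_j$. This is a $1$-noise. Put $\pi_j=Y_1+\dots+Y_{j-1}$. We require that, for all $\theta_1,\dots,\theta_{j-1}$ and every $1$-noise $Z$ beyond $m_j$,
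\begin{equation}\label{influence}
\max_{w\in W_j}|\E f(\pi_j+w+Z)-\E f(\pi_j+Z)|>\eta .
\end{equation}

To find $W_j$ and $m_j$, take increasing finite sets $W^i\subset C_{(m_{j-1},i]}$ whose union is dense in $C_{(m_{j-1},\infty)}$. Suppose no pair $(W^i,i)$ works. Then (\ref{influence}) fails for each $i$, with some probability vectors and some noise $Z_i$ beyond $i$. Along a free ultrafilter the probability vectors converge, and the $Z_i$ define an operator $R\in\mathcal S$. This $R$ and the limiting $\pi_j$ satisfy the conclusion of the proposition with $m'=m_{j-1}$, contrary to our assumption.

Fix $J$, and let $Y=Y_1+\dots+Y_J$ and $f_j(y)=\E f(Y-Y_j+y)$. The function $f_j$ does not depend on $\theta_j$ and depends continuously on the other $\theta_i$. By Kakutani's theorem, the vectors $\theta_1,\dots,\theta_J$ can be chosen so that each $\theta_j$ is carried by the maximizers of $|f_j(w)-f_j(0)|$ on $W_j$. By (\ref{influence}) each maximum exceeds $\eta$. Comparing the events $u_j=0$ and $u_j=1$ gives $\operatorname{Var}f_j(Y_j)\ge p\eta^2/2$. Since $f_j(Y_j)=\E[f(Y)\,|\,Y_j]$ and the $Y_j$ are independent, Bessel's inequality yields
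\[
Jp\eta^2/2\le\operatorname{Var}f(Y)\le\sup|f|^2 .
\]
This is false for large $J$.
\end{proof}

Given $S\in\mathcal S$, we say that a $1$-noise $\pi$ on $(m,m']$ \emph{screens $f\in\mathcal L$ within $\eta$} if
\[
|\E Sf(h+\pi+y)-\E Sf(h+\pi)|\le\eta\quad\text{for all }h\in C_{[1,m]},\ y\in C_{(m',\infty)} .
\]

\begin{proposition}\label{screen2}
There is $S\in\mathcal S$ such that, for every finite $\mathcal F\subset\mathcal L$, every $m$ and every $\eta>0$, some $1$-noise on an interval $(m,m']$ screens all $f\in\mathcal F$ within $\eta$.
\end{proposition}
\begin{proof}
By compactness and Zorn's lemma there is a minimal non-empty closed set $\mathcal I\subseteq\mathcal S$ with $\mathcal S\mathcal I\subseteq\mathcal I$. Take any $S\in\mathcal I$. Let $H$ be a finite net of $C_{[1,m]}$ and put
\[
\phi(x)=\big(f(h+x1_{(m,\infty)})\big)_{f\in\mathcal F,\,h\in H}.
\]
Apply Proposition \ref{screen1} to $S\phi$ with error $\eta/3$. We obtain $R$, $\pi$ and a vector $v$ such that $RS$ belongs to the closed set
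\[
\mathcal I'=\{S'\in\mathcal I\ |\ |\E S'\phi(\pi+y)-v|\le\eta/3\text{ for all }y\in C_{(m',\infty)}\}.
\]
If $S'\in\mathcal I'$ and $R'\in\mathcal S$, then $\E R'S'\phi(\pi+y)$ is a limit of averages of vectors $\E S'\phi(\pi+y')$ with $y'\in C_{(m',\infty)}$. Hence $R'S'\in\mathcal I'$. By minimality $\mathcal I'=\mathcal I$, so $S\in\mathcal I'$. If $H$ is fine enough, $\pi$ screens $\mathcal F$ within $\eta$.
\end{proof}

Fix this $S$ and a representation (\ref{type}) of it. For $\lambda\in[0,1]$, let $S^\lambda\in\mathcal S$ be obtained by replacing $Y_\alpha$ with $\lambda Y_\alpha$. Choose $J$ with $(1-p)^J\le1/k$, and average over independent amplitudes:
\[
\bar Sf=\E\,S^{u_1}\cdots S^{u_J}f .
\]
The first half of the next proof is a probabilistic form of Kalton's stabilization argument \cite{kalton} for maps on $c_0$.

\begin{proposition}\label{tail}
Let $F:C\to B_{X^*}$ be $1$-Lipschitz and $f_n(x)=\sum_{t>n}\|F_t(x)\|$. For every $m$ there are $n$ and a $2$-noise $\Pi$ on some interval $(m,m']$ such that
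\[
\E\,\bar Sf_n(h+\Pi+y)\le8\beta_k\quad\text{for all }h\in C_{[1,m]},\ y\in C_{(m',\infty)} .
\]
\end{proposition}
\begin{proof}
For each pair $\alpha=(\mathcal F,l)$, Proposition \ref{screen2} gives a noise $\pi_\alpha$ on an interval $(l,l']$ which screens $\mathcal F$ within $1/l$. Take an ultrafilter containing the tails of this directed set of pairs. Given a subset of $\mathcal L$ which is compact in the supremum norm, almost every $\pi_\alpha$ screens all its members within $1/k$.

Fix $h\in C_{[1,m]}$. We use $2J$ indices $\alpha_j$. For $j\le J$ let $Z_j=\pi_{\alpha_j}$, and for $j>J$ let $Z_j$ be the noise $Y_{\alpha_j}$ of (\ref{type}), each with its own ultrafilter. For $u\in[0,1]^{2J}$ and $0\le j\le2J$ define
\[
d_j(u)=\lim_{n_0}\lim_{\alpha_1}\lim_{n_1}\cdots\lim_{\alpha_{2J}}\lim_{n_{2J}}\ \E f_{n_j}\Big(h+\sum_{i=1}^{2J}u_iZ_i\Big),
\]
where the $n_i$ run along a free ultrafilter on $\N$. In this limit the $n_i$ are increasing and the $Z_i$ lie on successive intervals.

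We have $d_{2J}=0$ by dominated convergence. The numbers $b_j=d_{j-1}-d_j$ are non-negative. The map $u\mapsto b(u)=(b_j(u))_j$ is $1$-Lipschitz into $\ell_1$, because $x\mapsto(f_{n_{j-1}}(x)-f_{n_j}(x))_j$ is. If $u_j=0$, the variable $\alpha_j$ plays no role, so $d_{j-1}(u)$ and $d_j(u)$ are the same iterated limit and $b_j(u)=0$. Now let the $u_j$ be amplitudes. As $\Pr(u_j=0)=1/2$, Proposition \ref{concentration} gives
\[
\tfrac12\,\E d_0=\tfrac12\sum_j\E b_j\le\E\|b-\E b\|_1\le\beta_k .
\]
Write $\Pi=\sum_{j\le J}u_j\pi_{\alpha_j}$. It follows that there is $n$ such that, for all $h$ in a finite $1/k$-net of $C_{[1,m]}$,
\begin{equation}\label{net}
\lim_{\alpha_1}\cdots\lim_{\alpha_J}\E\,\bar Sf_n(h+\Pi)<3\beta_k .
\end{equation}

The functions $S^{\lambda_1}\cdots S^{\lambda_l}f_n$, with $0\le l<J$ and $\lambda_i\in[0,1]$, form a compact set, since they are Lipschitz in the parameters. Choose $\alpha_1,\dots,\alpha_J$ successively so that three conditions hold: the $\pi_{\alpha_j}$ lie on successive intervals beyond $m$; each of them screens this compact set within $1/k$; and (\ref{net}) holds without the limits. Then $\Pi$ is a $2$-noise on $(m,m']$, where $m'$ is the end of the last interval, and $\E\,\bar Sf_n(h+\Pi)\le4\beta_k$ for all $h\in C_{[1,m]}$.

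It remains to insert $y$. Condition on the amplitudes $u_1,\dots,u_J$ of $\Pi$ and $u_1',\dots,u_J'$ of $\bar S$. With probability at least $1-2/k$, there are $i,j$ with $u_i=u_j'=1$. In that case put
\[
f=S^{u'_{j+1}}\cdots S^{u'_J}f_n,\qquad h'=h+\sum_{l<i}u_l\pi_{\alpha_l}.
\]
Given also $h'$, the conditional expectation of $S^{u_1'}\cdots S^{u_J'}f_n(h+\Pi+y)$ is a limit of averages of numbers $\E Sf(h'+\pi_{\alpha_i}+y')$, with $y'$ beyond the interval of $\pi_{\alpha_i}$. By screening, it is within $1/k$ of a number which does not depend on $y$. Since $0\le f_n\le1$, inserting $y$ changes the total expectation by at most $2/k+2/k\le4\beta_k$.
\end{proof}

\section{Existence Results}
\subsection{Approximate Solvability of Variational Inequalities}
We first show that weak compactness never replaces norm compactness.

\begin{theorem}\label{weak}
Let $C$ be a non-empty closed bounded convex subset of a Banach space $X$. Assume that $C$ is weakly compact or that $X$ is weakly sequentially complete. Then the following are equivalent:
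\begin{itemize}
\item[(a)] $C$ is norm compact;
\item[(b)] $C$ is a Stampacchia set;
\item[(c)] every two-player game on $C\times C$, in which each cost is smoothly convex in the player's own strategy, has an $\epsilon$-Nash equilibrium for every $\epsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $C$ is compact, continuous variational inequalities on $C$ and on $C\times C$ have solutions. This gives (b), and also (c) by taking the subgradient maps as the operator. Suppose $C$ is not compact. By Proposition \ref{negative1}, it suffices to find a sequence as in Proposition \ref{slices}.

Let $C$ be weakly compact, so that $C^{**}=C$. For some $\delta>0$, no finite dimensional subspace has all of $C$ within distance $\delta$. Hence there are $x_n\in C$ and $\psi_n\in B_{X^*}$ with $\psi_n(x_n)\ge\delta$ and $\psi_n(x_i)=0$ for $i<n$. The restrictions of $B_{X^*}$ form a bounded, pointwise compact set of continuous functions on the weakly compact space $C$. By the theorems of Grothendieck and Eberlein-\v{S}mulian, a subsequence of $(\psi_n)$ converges pointwise on $C$ to some $\psi\in B_{X^*}$. Since $\psi(x_i)=0$ for all $i$, the differences $\xi_n=\psi_n-\psi$ are as required.

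If $X$ is weakly sequentially complete and $C$ is not weakly compact, Rosenthal's theorem gives a sequence $(x_n)$ in $C$ equivalent to the basis of $\ell_1$. Let $r_n$ be the Rademacher functions. Since $L^\infty[0,1]$ is injective, there is a bounded linear map $A:X\to L^\infty[0,1]$ with $Ax_n=r_n$. The functionals $\xi_n(x)=\int_0^1r_n\,Ax$ are the images of an orthonormal sequence under a bounded operator $L^2[0,1]\to X^*$. So they are weakly null, and $\xi_n(x_n)=1$.
\end{proof}

\begin{remark}
Proposition \ref{negative1} also applies to unit balls. If $B_X$ is a Stampacchia set, then every weakly null sequence in $X^*$ is norm null.
\end{remark}

For products, the answer depends on the geometry of the factors.

\begin{theorem}\label{product}
Let $E_t$ be Banach spaces and let $D_t\subseteq B_{E_t}$ be compact convex sets containing $0$. Their $c_0$-product $C$ is a Stampacchia set if and only if it is simplex-free.
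\end{theorem}
\begin{proof}
Necessity is Proposition \ref{negative2}. Let $C$ be simplex-free and $F:C\to X^*$ Lipschitz. After scaling, $F$ is $1$-Lipschitz and $\|F\|\le1$. Fix $k$, and take $J$, $\bar S$ and $f_n$ from Section \ref{sec_noise}.

Starting with $m_0=0$, apply Proposition \ref{tail} successively $J$ times. This gives integers $n_j$ and $2$-noises $\Pi_j$ on consecutive intervals $V_j=(m_{j-1},m_j]$. Let $N\ge\max\{m_J,n_1,\dots,n_J\}$. By the definition of $\bar S$ and the compactness of $C_{[1,N]}$, there is a $2$-noise $Z=\sum_{j\le J}u_j'Y_{\alpha_j}$ beyond $N$ with
\[
|\E f_N(x+Z)-\bar Sf_N(x)|\le1/k\quad\text{for all }x\in C_{[1,N]} .
\]
With new amplitudes $u_j$, define for $x\in C_{[1,N]}$
\[
Y(x)=x+\sum_{j=1}^Ju_j\,(\Pi_j-x1_{V_j})+Z .
\]
By convexity $Y(x)\in C$, and $Y(x)$ is a $4$-noise.

With probability at least $1-1/k$, some $u_j$ equals $1$. Condition on such values of $u_1,\dots,u_J$ and on all $\Pi_i$ with $i\ne j$. Then $Y(x)-Z$ has the form $h+\Pi_j+y$ of Proposition \ref{tail}. Since $f_N\le f_{n_j}$, we obtain for every $x\in C_{[1,N]}$
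\begin{equation}\label{smalltail}
\E f_N(Y(x))\le8\beta_k+2/k\le10\beta_k .
\end{equation}

Let $G(x)\in X^*$ consist of the first $N$ components of $\E F(Y(x))$. The map $G$ is continuous on the compact convex set $C_{[1,N]}$, so $VI(G,C_{[1,N]})$ has a solution $\bar x$. Write $\bar G=G(\bar x)$ and $Y=Y(\bar x)$. Then $\langle\bar G,\bar x-y\rangle\le0$ for all $y\in C$, and hence
\[
\gap_F(Y)\le2|F(Y)-\bar G|_C+\langle\bar G,Y-\bar x\rangle .
\]
By Proposition \ref{concentration} and (\ref{smalltail}), $\E|F(Y)-\bar G|_C\le14\beta_k$. For $t\le N$ we have $\E\|Y_t-\bar x_t\|\le2/k$, so $\E\langle\bar G,Y-\bar x\rangle\le2/k$. Therefore $\E\gap_F(Y)\le30\beta_k$, and some value of $Y$ has gap at most $30\beta_k$. Now let $k\to\infty$.
\end{proof}

\begin{corollary}\label{cotype}
\begin{itemize}
\item[(a)] Let $E$ be a Banach space. All $c_0$-products of compact convex subsets of $B_E$ containing $0$ are Stampacchia sets if and only if $E^*$ has finite cotype.
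\item[(b)] A Banach lattice contains a non-compact Stampacchia set if and only if it contains a subspace isomorphic to $c_0$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) By the Maurey-Pisier theorem \cite{maurey}, $E^*$ fails to have finite cotype exactly when it contains the spaces $\ell_\infty^n$ with uniformly bounded distortion. If a subset of $B_E$ covers the $n$-th simplex by a map $A$ with $\|A\|\le c$, then $\|v\|_\infty\le\|A^*v\|\le c\|v\|_\infty$. So finite cotype makes every product simplex-free.

Conversely, suppose that for each $n$ there are $\psi_1,\dots,\psi_n\in E^*$ with $\|\psi_j\|>1$ and $\|\sum\pm\psi_j\|\le c$. Choose $x_j\in B_E$ with $\psi_j(x_j)\ge1$, and put $D_n=co\{0,x_1,\dots,x_n\}$. These factors violate (\ref{subcotype}) for $\eta<1/c$ and every $n$, so their product is not simplex-free.

(b) A Banach lattice without a copy of $c_0$ is weakly sequentially complete \cite[Theorem 1.c.4]{lt}, and Theorem \ref{weak} applies. If $A:c_0\to X$ is an isomorphic embedding, then $A(B_{c_0})$ is a Stampacchia set: apply Theorem \ref{product} to $A^*\circ F\circ A$.
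\end{proof}

Thus the factors may be arbitrary compact convex subsets, containing $0$, of the unit ball of $L^p$ for $1<p\le\infty$. On the other hand, the product of the sets $co\{0,e_1,\dots,e_t\}\subset\ell_1$ is not a Stampacchia set.

\begin{example}\label{sharp}
Let $C=Q\cap c_0$, a simplex-free product, and take $T,\chi$ from Proposition \ref{tube}. Testing with $y=T(x)$ shows two things. The Lipschitz operator $F(x)_n=2^{-n}(x_n-T(x)_n)$ has no exact solution. The operator
\[
F(x)=\sum_n\chi(x)_n\,(x-T(x))1_{[1,n]}
\]
is continuous, since the sum is locally finite, and has gap at least $r^2$ everywhere. So Theorem \ref{product} extends neither to exact solutions nor to continuous operators.
\end{example}

\subsection{Variational Reformulation of Generalized Games}
Suppose that each $P_\nu$ has a Lipschitz normal field $F_\nu$ and each $K_\nu$ is regular, with subgradient maps $G_{\nu i}$ and a common constant $\kappa$. We remove the constraints by the usual device of bounded Lagrange multipliers. Let $M$ bound all the numbers $|\langle F_\nu(x),x_\nu-y\rangle|$ for $x\in C$ and $y\in C_\nu$. Put $b=1+2(M+2)/\kappa$ and $\widehat C=C\times\prod_\nu[0,b]^{I_\nu}$. For $\eta>0$ define a Lipschitz operator on $\widehat C$ by
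\begin{equation}\label{operator}
\mathcal F_\eta(x,\lambda)=\Big(\big(F_\nu(x)+\sum_{i\in I_\nu}\lambda_{\nu i}G_{\nu i}(x)\big)_\nu,\ \big(-g_{\nu i}(x)-\eta\big)_{\nu,i}\Big).
\end{equation}

\begin{theorem}\label{reformulation}
Let $\Gamma$ have Lipschitz normal fields and regular constraints. For every $\epsilon>0$ there is $\eta>0$ such that $x$ is an $\epsilon$-equilibrium whenever $(x,\lambda)\in\widehat C$ and $\gap_{\mathcal F_\eta}(x,\lambda)\le\eta$.
\end{theorem}
\begin{proof}
Let $\eta\le\min\{1,\kappa/2\}$ and fix $\nu$. Test the gap once by replacing $x_\nu$ with $y\in C_\nu$, and once by replacing all $\lambda_{\nu i}$, $i\in I_\nu$, with $0$. Adding the two inequalities and using the subgradient property gives
\begin{equation}\label{kkt}
\langle F_\nu(x),x_\nu-y\rangle\le2\eta+\sum_{i\in I_\nu}\lambda_{\nu i}\big(g_{\nu i}(y,x_{-\nu})+\eta\big).
\end{equation}
At a Slater point this yields $\sum_i\lambda_{\nu i}\le b-1$. We may therefore test the gap by raising a single $\lambda_{\nu i}$ by one, which gives $g_{\nu i}(x)\le0$. Hence $x_\nu\in K_\nu(x)$.

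For $y\in K_\nu(x)$, the right side of (\ref{kkt}) is at most $(b+1)\eta$. If also $y\in P_\nu^\epsilon(x)$, the left side is at least $\epsilon\|F_\nu(x)\|$, because $F_\nu(x)\in N_{P_\nu}(x)$. By the definition of a normal field, this quantity has a positive lower bound independent of $x$ and $\eta$. So no such $y$ exists when $\eta$ is small.
\end{proof}

Combining this reformulation with Theorems \ref{weak} and \ref{product}, we obtain the characterization for games.

\begin{theorem}\label{games}
Suppose each $C_\nu$ is either a non-empty weakly compact convex set or a $c_0$-product as in (\ref{prod}). Then the following are equivalent:
\begin{itemize}
\item[(a)] each $C_\nu$ of the first kind is norm compact, and each $C_\nu$ of the second kind is simplex-free;
\item[(b)] every generalized game on $(C_\nu)_{\nu\in\Lambda}$ with Lipschitz normal fields and regular constraints has an $\epsilon$-equilibrium for every $\epsilon>0$.
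\end{itemize}
If (a) fails, then (b) already fails for a game with $K_\nu\equiv C_\nu$ whose preferences are convex valued, have open graphs and satisfy $x_\nu\notin P_\nu(x)$.
\end{theorem}
\begin{proof}
Assume (a). Translate and rescale the compact strategy sets and the cube of multipliers so that they lie in unit balls and contain $0$. List them in one sequence together with the factors of all the other strategy sets, adding factors $\{0\}$ if necessary. This identifies $\widehat C$ with a $c_0$-product. It is simplex-free, since it is made of finitely many simplex-free sequences and finitely many compact sets. Theorem \ref{product}, applied to (\ref{operator}), and Theorem \ref{reformulation} give (b).

Suppose (a) fails for player $\nu$. By Theorem \ref{weak} or Theorem \ref{product}, there are a Lipschitz map $F:C_\nu\to B_{X_\nu^*}$ and $\delta>0$ with $\gap_F>\delta$ everywhere. Put
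\[
P_\nu(x)=\{y\in X_\nu\,|\,\langle F(x_\nu),y-x_\nu\rangle<0\},
\]
give the other players empty preferred sets, and impose no constraints. Since $\|F\|\ge\delta/\operatorname{diam}C_\nu$, the map $x\mapsto F(x_\nu)$ is a Lipschitz normal field for $P_\nu$. For every $x$, some $y\in C_\nu$ has $\langle F(x_\nu),x_\nu-y\rangle>\delta$, and this $y$ belongs to $P_\nu^\delta(x)$. Hence there is no $\delta$-equilibrium.
\end{proof}

\begin{remark}
A preference with open graph is mid-point continuous in the sense of \cite{sv2}. So the norm compactness assumed there cannot be relaxed to weak compactness for any single non-compact convex strategy set.

On the positive side, let (a) hold, and suppose the players minimize costs which are smoothly convex in their own strategies, under regular constraints. Take the subgradient maps as $F_\nu$ in (\ref{operator}). Then (\ref{kkt}) gives, for each $\epsilon>0$, a feasible point at which no player can lower his cost by more than $\epsilon$.
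\end{remark}

\end{document}
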